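# On the Limits of Coordinate-wise Adaptive Gradient Methods for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad, RMSProp, Adam and AMSGrad update each parameter from the history of its own partial derivative, and their nonconvex guarantees depend on the dimension. We ask whether a better analysis or a better update rule can remove this dependence in settings where matrix-based methods such as Muon are dimension-free. We prove that neither can. Our lower bounds hold for every coordinate-wise method, with unlimited memory, arbitrary randomization, a different rule for each coordinate, and a bounded number of globally shared bits per step. For sufficiently wide weight matrices with $n$ rows, and stationarity measured in the nuclear norm, we identify two separate obstacles. Correlated noise costs a factor $n$ relative to the rate of spectral descent, and anisotropic curvature costs a factor $\sqrt n$. Both bounds are tight up to absolute constants. In both cases an optimal coordinate-wise method is a form of SGD with no adaptive scaling at all.

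## 1 Introduction

Most optimizers used in deep learning modify stochastic gradient descent (SGD) by giving each parameter its own learning rate. The idea goes back to AdaGrad (Duchi et al., 2011) and underlies RMSProp, Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018). For example, AMSGrad performs the entrywise updates

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & x_{t+1}&=x_t-\alpha\, m_t/\sqrt{\hat v_t+\epsilon'}.
\end{aligned}
$$

Zhou et al. (2024) studied this family on smooth nonconvex problems, with an emphasis on the dimension $d$. For AMSGrad they bounded the average squared gradient norm by $O(\sqrt{d/T}+d/T)$, which matches SGD. Their broader aim was to understand what coordinate-wise adaptivity contributes. Later work showed that it helps when smoothness and noise are aligned with the coordinate axes (Jiang et al., 2025; Xie et al., 2025).

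The parameters of a network, however, come in matrices. Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) use this structure, and methods of their type have dimension-free guarantees under matrix versions of the usual assumptions. Comparing upper bounds does not show that coordinate-wise methods are slower. A lower bound for Adam would not show it either, since some new variant might do better.

In this paper we prove lower bounds for the whole class.

### 1.1 Our Contributions

Let the variable be an $n\times N$ matrix, where $N$ is at least a polynomial in the other parameters. We seek a point whose gradient has nuclear norm at most $\epsilon$. Write $L$ for the smoothness constant, $\Delta$ for the initial gap and $\sigma$ for the noise level.

- **Correlated noise.** Under Euclidean smoothness and a nuclear-norm noise bound, the best coordinate-wise method needs
$$\Theta\big(n^2L\Delta\sigma^2/\epsilon^4\big)$$
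stochastic gradients. SGD attains this rate, and spectral descent is faster by a factor $n$.
- **Anisotropic curvature.** Under spectral-norm smoothness and the usual variance bound, the best coordinate-wise method needs
$$\Theta\big(n^{3/2}L\Delta\sigma^2/\epsilon^4\big)$$
stochastic gradients. Momentum SGD with a randomized evaluation point attains this rate, and spectral descent is faster by a factor $\sqrt n$.
- **No dimension-free coordinate-wise method exists.** When both matrix assumptions hold, spectral descent is dimension-free, while every coordinate-wise method pays at least a factor $n$. Deterministic methods that use one rule for all entries, including AMSGrad, RMSProp and AdaGrad, pay a factor $n$ even on square matrices with exact gradients.

**Table 1.** Sample complexity for small $\epsilon$ and large $N$, in units of $L\Delta\sigma^2/\epsilon^4$. The assumptions are defined in Section 4.

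| Smoothness | Noise | SGD | Spectral descent | Best coordinate-wise method (this paper) |
|---|---|---|---|---|
| $(S_F)$ | $(V_F)$ | $O(n^2)$ | $O(n^2)$ | $\Theta(n^2)$ |
| $(S_F)$ | $(V_*)$ | $O(n^2)$ | $O(n)$ | $\Theta(n^2)$ |
| $(S_{\rm op})$ | $(V_F)$ | $O(n^2)$ | $O(n)$ | $\Theta(n^{3/2})$ |
| $(S_{\rm op})$ | $(V_*)$ | $O(n^2)$ | $O(1)$ | $\Omega(n)$ and $O(n^{3/2})$ |

**Notations:** The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest absolute entry is $\|\cdot\|_{\max}$. We always have $n\le N$, so $\|X\|_F\le\|X\|_*\le\sqrt n\|X\|_F$. The all-ones vector in $\mathbb R^n$ is $\mathbf 1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $K=L\Delta/\epsilon^2$.

## 2 Related Work

**Adaptive gradient methods:** Nonconvex upper bounds appear in Zhou et al. (2024) and Défossez et al. (2022), among others. Lower bounds for particular update rules are known for SGD (Drori & Shamir, 2020), AdaGrad and its variants (Jiang et al., 2025; Crawshaw & Liu, 2025), and Adam (Kim, 2026). Celentano et al. (2020) bound the error of first-order methods with general separable nonlinearities, in random-design estimation problems.

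**Matrix-based methods:** Spectral descent is due to Carlson et al. (2015). Recent analyses under matrix assumptions include Kovalev (2025) and An et al. (2025). Davis & Drusvyatskiy (2025) compare spectral and Euclidean steps. Long et al. (2026) compare Muon and AdamW near saddle points. These comparisons concern specified algorithms. We know of no earlier separation that applies to all coordinate-wise methods.

**Nonconvex lower bounds:** We use the link function of Carmon et al. (2020) and the idea of Arjevani et al. (2023) of placing noise on the next undiscovered link. Normalized correlations with hidden sign vectors appear in recent finite-sum lower bounds; see Q. Zhou (2026), who follows Peng et al. Cone-shaped hard functions appear in Kornowski & Shamir (2022). Our union bound over transcripts is a description-length argument, as in Dwork et al. (2015). The noiseless bound uses a constant-gradient adversary, as in Drori & Shamir (2020) and Chewi et al. (2023). The additional difficulty here is that our instances must remain easy for spectral descent.

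**Randomized evaluation points:** Evaluating the gradient at a random point of each step comes from nonsmooth optimization (Zhang et al., 2020; Cutkosky et al., 2023; Zhang & Cutkosky, 2024). Theorem 4.4 adapts that idea.

## 3 Algorithms

At step $t$, a method queries $X_t\in\mathbb R^{n\times N}$ and receives $G_t=G(X_t,\xi_t)$. The samples $\xi_t$ are i.i.d., and $\mathbb E\,G(X,\xi)=\nabla f(X)$.

> **Algorithm 1: A general coordinate-wise method with $B$ shared bits**
>
> **Input:** measurable maps $\phi_{t,i,l}$, and a random seed $\omega$ independent of the oracle.
>
> **For** $t=1,\dots,T$:
> 1. Choose a message $\mathsf m_t\in\{0,1\}^B$ as any measurable function of $f$, $\omega$ and the entire past.
> 2. For each entry, set $X_t[i,l]=\phi_{t,i,l}\big(G_1[i,l],\dots,G_{t-1}[i,l],\ \omega,\ \mathsf m_1,\dots,\mathsf m_t\big)$.
> 3. Receive $G_t=G(X_t,\xi_t)$.

The maps may depend on all problem parameters. An output such as an averaged iterate can be counted as one more query.

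With $B=0$, Algorithm 1 includes SGD, sign descent, AdaGrad, RMSProp, Adam and AMSGrad, with any schedule, momentum, weight decay or minibatch size. The messages allow global clipping, row-wise norms and line searches, provided the shared scalars have finite precision. A message may even contain a rounded $n\times n$ preconditioner. What the model prevents, when $N$ is large, is applying that preconditioner to every column.

We compare this class with Algorithm 2, which is Muon with a minibatch in place of momentum.

> **Algorithm 2: Spectral descent**
>
> Start at $X=0$ and repeat:
> 1. Average $m$ stochastic gradients at $X$, and compute a reduced singular value decomposition $PDQ^\top$ of the average.
> 2. Set $X\leftarrow X-\eta PQ^\top$.

Algorithm 3 is coordinate-wise with $B=0$.

> **Algorithm 3: Momentum SGD with a random evaluation point**
>
> Set $Y_0=M_0=0$. **For** $t=1,\dots,T$:
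> 1. Draw $u_t$ uniformly from $[0,1]$.
> 2. Set $X_t=Y_{t-1}-u_t\eta M_{t-1}$ and $Y_t=Y_{t-1}-\eta M_{t-1}$.
> 3. Set $M_t=(1-\beta)M_{t-1}+\beta\, G(X_t,\xi_t)$.

## 4 Convergence Results in Expectation

Throughout, $f(0)-\inf f\le\Delta$. The goal is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*\le\epsilon.\tag{1}$$

The nuclear norm is the natural criterion for spectral methods, as the $\ell_1$ norm is for sign-based methods. The Frobenius criterion cannot give a worst-case separation: the hard instance of Arjevani et al. (2023) fits in a single row, and SGD is optimal there.

**Assumption 4.1 (Smoothness).** One of the following holds for all $X,Y$:

$$
\begin{aligned}
(S_F):&\quad \|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F,\\
(S_{\rm op}):&\quad \|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}.
\end{aligned}
$$

**Assumption 4.2 (Noise).** Let $\Sigma(X)=\mathbb E\big[(G-\nabla f)(G-\nabla f)^\top\big]\in\mathbb R^{n\times n}$, evaluated at $X$. One of the following holds for all $X$:

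$$(V_F):\ \operatorname{tr}\Sigma(X)\le\sigma^2,\qquad\qquad (V_*):\ \operatorname{tr}\big(\Sigma(X)^{1/2}\big)\le\sigma.$$

Condition $(S_F)$ is the smoothness assumption of Zhou et al. (2024), and $(V_F)$ is bounded variance. Condition $(S_{\rm op})$ implies $(S_F)$, which implies $(S_{\rm op})$ with constant $nL$. Likewise, $(V_*)$ implies $(V_F)$, which implies $(V_*)$ with constant $\sqrt n\sigma$.

Under $(S_F)$ and $(V_F)$, tuned SGD makes the average of $\mathbb E\|\nabla f(X_t)\|_F^2$ at most $C(L\Delta/T+\sigma\sqrt{L\Delta/T})$ (Ghadimi & Lan, 2013). Setting this equal to $\epsilon^2/n$ gives the SGD column of Table 1. The next column follows from a standard result, whose proof we include.

**Proposition 4.3 (Spectral descent).** Assume $(S_{\rm op})$, $(V_*)$ and $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Algorithm 2 with $\eta=\epsilon/L$ and $m=\lceil64\sigma^2/\epsilon^2\rceil$ achieves (1) with $O(L\Delta\sigma^2/\epsilon^4)$ queries.

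**Theorem 4.4 (Momentum SGD).** Assume $(S_{\rm op})$, $(V_F)$ and $\epsilon\le\sigma$. Algorithm 3 with $\beta=\epsilon^2/(256n\sigma^2)$ and $\eta=\beta\sqrt n/L$ achieves (1) whenever

$$T\ge 2^{17}\,n^{3/2}L\Delta\sigma^2/\epsilon^4.$$

## 5 Lower Bounds for Coordinate-wise Methods

Call the problem *wide* if $N\ge(n+B+K+\sigma/\epsilon)^C$. Say that an instance *defeats* a method for $T$ steps if

$$\mathbb P\big(\|\nabla f(X_t)\|_*\ge2\epsilon\ \text{ for all }t\le T\big)\ge0.9.$$

This rules out (1), and it also rules out selecting a good iterate afterwards.

**Theorem 5.1 (Correlated noise).** Let the problem be wide and let $\epsilon\le c\min\{\sigma,\sqrt{nL\Delta}\}$. Every method of the form of Algorithm 1 is defeated for

$$T=\big\lfloor c\,n^2L\Delta\sigma^2/\epsilon^4\big\rfloor$$

steps by some instance satisfying $(S_F)$ and $(V_*)$.

Applying the theorem with $L/n$ in place of $L$ gives the following.

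**Corollary 5.2.** Let the problem be wide and let $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Under the assumptions of Proposition 4.3, every coordinate-wise method needs $\Omega(nL\Delta\sigma^2/\epsilon^4)$ queries.

**Theorem 5.3 (Anisotropic curvature).** Let the problem be wide, and let $\epsilon\le c\sigma$ and $K\ge C\sqrt n$. Every method of the form of Algorithm 1 is defeated for

$$T=\big\lfloor c\,n^{3/2}L\Delta\sigma^2/\epsilon^4\big\rfloor$$

steps by some instance satisfying $(S_{\rm op})$ and $(V_F)$.

Call a method *uniform* if it is deterministic, uses the same map for every entry, and computes its messages from past iterates and gradients only. These messages may have any length. AMSGrad, RMSProp, AdaGrad and Adam, started at zero, are uniform.

**Theorem 5.4 (Exact gradients).** Let $N=n\ge2$ and $K\ge32$. Every uniform method is defeated for $\lfloor(n-1)K/64\rfloor$ steps by a noiseless instance satisfying $(S_{\rm op})$.

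This bound is also tight. With exact gradients, gradient descent needs $O(nK)$ steps, while spectral descent needs $O(K)$.

**Remark 5.5.** As in Arjevani et al. (2023), the stochastic lower bounds require a dimension that grows with the accuracy. Padding with zero rows transfers Corollary 5.2 to $N\times N$ matrices. For fixed $K$, $B$ and $\sigma/\epsilon$, coordinate-wise methods then need $\Omega(N^c)$ queries, while spectral descent needs $O(1)$. All of these results use the moment conditions of Assumption 4.2, rather than an almost-sure bound on the gradients.

## 6 Proof Sketch of the Main Results

This section states three lemmas and explains their use. Complete proofs are in the appendix.

Take $J$ disjoint blocks of $w$ columns each, and put $D=nw$. The objective ignores all other columns, so we discard them from the notation. Write $X^j$ for $X$ with all entries outside block $j$ set to zero.

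Generate a sign matrix $S$ with independent columns as follows. Column $l$ receives a uniform type $\kappa_l\in\{\pm1\}$.

- If $\kappa_l=1$, all entries of the column equal one uniform random sign.
- If $\kappa_l=-1$, its entries are independent uniform signs.

Let $W_j=S^j/\sqrt D=U_j+V_j$, where $U_j$ contains the columns of type $1$ and $V_j$ contains the others. Then $U_j$ has rank at most one, while $V_j$ typically has a flat spectrum. Yet a single entry of a column is independent of that column's type.

**Lemma 6.1.** For every matrix $Y$,

$$\big\|(\langle U_j,Y\rangle)_j\big\|_2\le\|Y\|_{\rm op},\qquad \big\|(\langle V_j,Y\rangle)_j\big\|_2\le\sqrt n\,\|Y\|_{\rm op}.\tag{2}$$

If $w\ge100J(n^2+4)$, then with probability at least $0.99$, for all $j$ and $Y$,

$$\|V_j\|_F^2\ge\tfrac14,\qquad \|Y\|_*\ge\tfrac12\sqrt n\,|\langle V_j,Y\rangle|.\tag{3}$$

Coordinates can communicate through the messages and also through the objective itself. The next lemma controls both routes.

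**Lemma 6.2 (Decoupling).** Fix $\mu\in\mathbb R$. Suppose Algorithm 1 receives responses of the form

$$G_t^j=\mu X_t^j+\lambda_{t,j}\frac{X_t^j}{\|X_t^j\|_{\max}}+a_{t,j}W_j+\nu_{t,j}\frac{\mathbf 1b_{t,j}^\top}{\sqrt D}.\tag{4}$$

Here $0/0=0$, and the $b_{t,j}$ are standard Gaussian vectors on the columns of block $j$, independent of each other and of $(S,\kappa,\omega)$. The triples $(\lambda_{t,j},a_{t,j},\nu_{t,j})$ are arbitrary random variables with values in a fixed set of size $Q$. Define the *exposure* of block $j$ by

$$E_{t,j}=\sum_{s<t}a_{s,j}^2/\nu_{s,j}^2\in[0,\infty].$$

Let $0<\delta\le1$ and $w\ge C\delta^{-4}T\big(B+J\log(2Qnw)\big)$. With probability at least $0.99$, for all $t\le T$ and all $j$,

$$|\langle U_j-V_j,X_t\rangle|\le\delta\|X_t^j\|_F,\tag{5}$$

and, whenever $E_{t,j}<\infty$,

$$|\langle W_j,X_t\rangle|\le\big(2\sqrt{E_{t,j}}+\delta\big)\|X_t^j\|_F.\tag{6}$$

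Putting a gradient into the form (4) introduces a small bias. It can be removed by a correction that is rarely seen.

**Lemma 6.3.** Let $\gamma=(100nT)^{-1/2}$. Suppose a response $\tilde G$ at $X$ satisfies $\|\mathbb E\tilde G-\nabla f(X)\|_F\le\gamma$. Then there is an unbiased response that equals $\tilde G$ outside an independent event of probability $1/(100T)$. Its values of $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^{1/2}$ exceed those for the covariance of $\tilde G$ by at most one.

*Proof sketch of Theorem 5.1.* The objective is a chain. Passing link $j$ requires constant normalized correlation with $W_j$. The noise is shared by all entries of a column, so it has rank one and barely affects spectral descent. A single entry cannot remove it, and (6) forces the method to spend many queries on each link. We scale each link with the size of the iterate, so that very large queries neither pass it nor flatten it.

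*Proof sketch of Theorem 5.3.* The objective permits long steps along $V_j$ but only short steps along $U_j$. By (5), a coordinate-wise method moves almost equally along both. A chain of length $\sqrt nK$ therefore fits into a gap that spectral descent exhausts in $O(K)$ steps. For the objective to stay bounded below, only a small fraction of the links may be active at once. Lemma A.1 constructs a two-level chain with this property.

## 7 Conclusion

We proved that no coordinate-wise method can match the dimension dependence of spectral descent, and we determined the separate costs of correlated noise and anisotropic curvature. In both regimes, adaptive scaling cannot improve on a suitable form of SGD by more than a constant factor. Two questions remain. When both obstacles are present, we locate the cost only between $n$ and $n^{3/2}$. We also do not know the smallest width for which the stochastic bounds hold.

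# Appendix

## A Proof of the Main Theory

### A.1 Common Preparations

**The link function.** Fix smooth nondecreasing functions $\Gamma:\mathbb R\to[0,1]$ and $\Psi:\mathbb R\to[0,4]$ as follows. We require $\Gamma=0$ on $(-\infty,1/2]$ and $\Gamma=1$ on $[1,\infty)$. We require $\Psi'=1$ on $[-1,1]$ and $\Psi'=0$ outside $[-2,2]$. Set

$$\psi(a,b)=\Gamma(a)\Psi(b)-\Gamma(-a)\Psi(-b).$$

Direct differentiation gives three properties.

- **(P1)** We have $|\psi|\le4$, and each derivative of $\psi$ is bounded. Also, $\partial_1\psi=0$ if $|a|\ge1$, and $\partial_2\psi=0$ if $|b|\ge2$.
- **(P2)** Both partial derivatives are nonnegative, and $\partial_2\psi=1$ if $|a|\ge1\ge|b|$.
- **(P3)** Both partial derivatives vanish if $|a|\le1/2$.

For $z\in\mathbb R^J$, let $\operatorname{prog}(z)$ be the largest $j$ with $|z_j|>1/2$, or $0$ if there is none.

**Scaling.** Suppose an instance has parameters $L_0,\Delta_0,\sigma_0$ and keeps the gradient norm at least $\epsilon_0$. Put $\alpha=2\epsilon/\epsilon_0$ and $\ell=\alpha L_0/L$. The objective $\alpha\ell f(X/\ell)$ with oracle $\alpha G(X/\ell,\xi)$ has smoothness $L$, gap $\alpha^2L_0\Delta_0/L$ and noise level $\alpha\sigma_0$. Its gradient norm stays at least $2\epsilon$. The class of Algorithm 1 is closed under this rescaling. It therefore suffices to arrange

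$$L_0\Delta_0/\epsilon_0^2\le K/4,\qquad \sigma_0/\epsilon_0\le\sigma/(2\epsilon).\tag{7}$$

**Rounding.** We will have coefficients $\lambda_j,a_j\in[-C,C]$. To *round* them means to move them toward zero to the nearest multiple of $\gamma/(4J\sqrt D)$. Since $\|X^j\|_F\le\sqrt D\|X^j\|_{\max}$, this changes (4) by at most $\gamma/2$ in Frobenius norm over all blocks. Zero coefficients stay zero, and $Q$ is polynomial in $n,w,J,T$.

In both constructions, $J$, $T$ and $1/\delta$ are polynomially bounded in $n$, $K$ and $\sigma/\epsilon$, independently of $w$. A wide problem therefore has room for a $w$ satisfying Lemmas 6.1 and 6.2.

### A.2 Proof of Theorem 5.1

**The objective.** For an absolute constant $\tau\in(0,1)$ chosen below, define

$$r_j=\Big(1+\sum_{m=1}^J4^{-|j-m|}\|X^m\|_F^2\Big)^{1/2},\qquad z_j=\frac{\langle W_j,X\rangle}{\tau r_j},\qquad z_0=1,$$

$$f(X)=\sum_{j=1}^Jr_j\big(4-\psi(z_{j-1},z_j)\big).$$

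Then $f\ge0$ and $f(0)\le8J$. Moreover,

$$r_j\ge\max\{1,\|X^j\|_F\},\qquad r_m\le2^{|j-m|}r_j.\tag{8}$$

**The gradient.** Regard $f$ as a function of the variables $\langle W_j,X\rangle$ and $r_j$. Its derivative in $\langle W_j,X\rangle$ is

$$a_j=-\frac1\tau\Big[\partial_2\psi(z_{j-1},z_j)+\frac{r_{j+1}}{r_j}\partial_1\psi(z_j,z_{j+1})\Big],$$

where the second term is absent for $j=J$. Its derivative in $r_j$ is $4-\psi(z_{j-1},z_j)-\tau z_ja_j$. By (P1) and (8), $|a_j|\le C/\tau$, and $a_j=0$ when $|z_j|\ge2$. Thus $|\partial f/\partial r_j|\le C$, independently of $\tau$. It follows that

$$(\nabla f)^j=a_jW_j+h_jX^j,\qquad |h_j|\le C\sum_m\frac{4^{-|j-m|}}{r_m}\le\frac{C_1}{r_j},$$

where $C_1$ does not depend on $\tau$. In particular, $\|h_jX^j\|_F\le C_1$. Fix $\tau=1/(4C_1+8)$.

Suppose $|z_J|<1$, and let $j$ be the first index with $|z_j|<1$. By (P2), $a_j\le-1/\tau$. On the event (3), we get $|\langle\nabla f,V_j\rangle|\ge1/(4\tau)-C_1=2$. Hence

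$$|z_J|<1\quad\Longrightarrow\quad\|\nabla f(X)\|_*\ge\sqrt n.\tag{9}$$

By (P3), we also have $a_j=0$ for $j>\operatorname{prog}(z)+1$.

**Smoothness.** Differentiate along a direction $Y$, and put $\rho_j^2=\sum_m4^{-|j-m|}\|Y^m\|_F^2$. Since $r_j$ is the Euclidean norm of an affine map,

$$|\dot r_j|\le\rho_j,\qquad|\ddot r_j|\le\rho_j^2/r_j.$$

We have $|\langle W_j,X\rangle|\le r_j$ and $|\langle W_j,Y\rangle|\le\rho_j$. Therefore $|\dot z_j|\le C\rho_j/r_j$ and $|\ddot z_j|\le C\rho_j^2/r_j^2$. Neighboring values of $r_j$ differ by at most a factor two, and the same holds for $\rho_j$. So the second derivative of the $j$th summand is at most $C\rho_j^2/r_j\le C\rho_j^2$ in absolute value. Since $\sum_j\rho_j^2\le2\|Y\|_F^2$, condition $(S_F)$ holds with $L_0=C$.

**The oracle.** Let $\nu\ge1$. Define a nominal response by (4), with $\mu=0$ and with the rounded values of $a_j$ and $\lambda_j=h_j\|X^j\|_{\max}$. Set $\nu_j=\nu$ for $j=\operatorname{prog}(z)+1$, and $\nu_j=0$ otherwise. The covariance of this response is $\nu^2\mathbf 1\mathbf 1^\top/n$ or zero. Lemma 6.3 turns it into an unbiased oracle satisfying $(V_*)$ with $\sigma_0=2\nu$.

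**Progress.** Consider the run with nominal responses, on the event of Lemma 6.2 with $\delta=\tau/4$. By (6) and (8),

$$E_{t,j}\le\tau^2/64\quad\Longrightarrow\quad|z_j(X_t)|\le1/2.$$

Suppose the progress first reaches at least $j$ at a time $t_j\le T$. All earlier queries have progress at most $j-1$, so blocks beyond $j$ have zero exposure. The progress at $t_j$ is therefore exactly $j$, and $E_{t_j,j}>\tau^2/64$.

Before $t_j$, the coefficient of $W_j$ can be nonzero only at queries with progress exactly $j-1$. Each such query has noise on block $j$ and adds at most $C/\nu^2$ to its exposure. There must be at least $c\nu^2$ of these queries. They form disjoint sets for different $j$. Consequently, the progress stays below $J$ if $T\le cJ\nu^2$.

With probability at least $0.97$, the events of Lemmas 6.1 and 6.2 hold and no correction from Lemma 6.3 occurs. The true run then equals the nominal run, and (9) applies to all its iterates. By averaging, some fixed $(S,\kappa)$ gives this conclusion with probability at least $0.9$.

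Finally, take $\epsilon_0=\sqrt n$, $\Delta_0=8J$, $J=\lfloor cnK\rfloor$ and $\nu=\sqrt n\sigma/(4\epsilon)$. The hypothesis on $\epsilon$ ensures $J,\nu\ge1$. These choices satisfy (7), and $J\nu^2\ge cn^2K\sigma^2/\epsilon^2$. ∎

### A.3 Proof of Theorem 5.3

We need a chain in which few coordinates are active at any point.

**Lemma A.1.** For every integer $k\ge4$ and $J=k^2$, there is a smooth $H:\mathbb R^J\to\mathbb R$ with the following properties.

1. Everywhere, $|H|\le CJ$, $\|\nabla H\|_\infty\le C$, $\|\nabla H\|_1\le Ck$ and $\|\nabla^2H\|_{\rm op}\le C$. For every fixed $v$, also $\|\nabla^2\langle v,\nabla H\rangle\|_{\rm op}\le C\|v\|_\infty$.
2. We have $\partial_jH(y)=0$ for $j>\operatorname{prog}(y)+1$.
3. If $|y_J|<1$, then some $j$ satisfies $|y_j|\le k$ and $\partial_jH(y)\le-1$.

**The objective.** Take $k\ge4\sqrt n$. Put

$$p_j=\langle U_j,X\rangle,\qquad q_j=\langle V_j,X\rangle,\qquad e=q-p.$$

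Let $\theta(u)=\sqrt n\,[\Psi(u/\sqrt n)-\Psi(0)]$. Then $\theta(u)=u$ for $|u|\le\sqrt n$. Everywhere, $|\theta|\le4\sqrt n$, $|\theta'|\le C$ and $|\theta''|\le C/\sqrt n$. Define

$$F(X)=2H(p)+\sum_j\partial_jH(p)\,\theta(e_j).$$

Lemma A.1 gives $|F|\le CJ+Ck\sqrt n\le CJ$ and $\|\nabla F\|_F\le C\sqrt{nJ}$. When $\|e\|_2\le1/2$,

$$\nabla F=\sum_j\partial_jH(p)\,W_j+\sum_j\big(\nabla^2H(p)e\big)_jU_j.\tag{10}$$

To control large queries, set $\mu=1/(16(k+1))$ and $R=C_2nJ^2$, with $C_2$ a large absolute constant. The objective is

$$f(X)=\chi(X)F(X)+\frac\mu2\|X\|_F^2,\qquad \chi(X)=1-\Gamma(\|X\|_F/R).$$

Its initial gap is at most $\Delta_0=CJ$.

**Smoothness.** Differentiate along $Y$ with $\|Y\|_{\rm op}=1$. By (2), $\|\dot p\|_2\le1$ and $\|\dot e\|_2\le2\sqrt n$. With $\odot$ denoting the entrywise product,

$$\ddot F=2\nabla^2H[\dot p,\dot p]+\nabla^3H[\theta(e),\dot p,\dot p]+2\nabla^2H[\dot p,\theta'(e)\odot\dot e]+\sum_j\partial_jH\,\theta''(e_j)\dot e_j^2.$$

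Each term is $O(\sqrt n)$ by Lemma A.1. Since $\|Y\|_F^2\le n$, the cutoff and the quadratic add at most

$$Cn\big(\sqrt{nJ}/R+J/R^2+\mu\big)\le C\sqrt n.$$

Thus $|\nabla^2f[Y,Y]|\le C\sqrt n\|Y\|_{\rm op}^2$. By polarization, $(S_{\rm op})$ holds with $L_0=C\sqrt n$.

**Large gradients.** If $\|X\|_F\ge R/2$, the choice of $C_2$ gives

$$\|\nabla f\|_*\ge\|\nabla f\|_F\ge\mu R/2-C\sqrt{nJ}\ge\sqrt n.$$

Now suppose that $\|X\|_F<R/2$, $\|e\|_2\le1/2$ and $|p_J|<1$. Choose $j$ from part 3 of Lemma A.1. Then $|q_j|\le k+1$. On the event (3), equation (10) gives

$$\langle\nabla f,V_j\rangle=\partial_jH(p)\|V_j\|_F^2+\mu q_j\le-\tfrac14+\tfrac1{16}.$$

In both cases, $\|\nabla f\|_*\ge\epsilon_0:=\sqrt n/16$.

**The oracle.** Write $F\nabla\chi=hX$, where $h$ is a scalar and $\|hX\|_F\le C$. Define a nominal response by (4), with $\nu_j=0$ and with the rounded values of

$$\lambda_j=h\|X^j\|_{\max},\qquad a_j=\chi\,\partial_jH(p).$$

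Then multiply the coefficient $a_j$ with $j=\operatorname{prog}(p)+1$ by $\zeta/\pi$, where $\zeta$ is a fresh Bernoulli variable of mean $\pi\in(0,1]$. This does not change the mean response, and the variance is at most $C/\pi$.

Put $\delta=c\gamma/R$. Call $X$ *balanced* if $\|X\|_F\ge R$ or $\|e\|_2\le\delta R$. For small $c$ we have $\delta R\le1/2$, and (10) shows that the nominal bias at balanced points is at most $\gamma$. At these points, apply Lemma 6.3. At all other points, return the exact gradient. This defines an unbiased oracle satisfying $(V_F)$ with $\sigma_0^2=C/\pi$.

**Progress.** Consider the run that receives nominal responses at all points. On the event of Lemma 6.2, inequality (5) gives $\|e(X_t)\|_2\le\delta\|X_t\|_F$. Every iterate is therefore balanced. If no correction occurs, the true run agrees with this run.

Let $j_t$ be the largest $j$ for which $W_j$ had a nonzero coefficient before time $t$, or $0$ if there is none. Blocks beyond $j_t$ have zero exposure. If $\|X_t\|_F<R$, then (5) and (6) give

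$$|p_j(X_t)|\le\delta R\le1/2\qquad\text{for all }j>j_t.$$

If $\|X_t\|_F\ge R$, all coefficients $a_j$ vanish. By part 2 of Lemma A.1, $j_t$ can increase only by one, and only when $\zeta_t=1$.

If $T\le J/(100\pi)$, Markov's inequality gives $\sum_t\zeta_t<J$ with probability at least $0.99$. Every iterate then falls into one of the two large-gradient cases. The total failure probability is at most $0.04$, and we fix $(S,\kappa)$ by averaging.

Finally, (7) holds with $k=\lfloor c(\sqrt nK)^{1/2}\rfloor$ and $\pi=C\epsilon^2/(n\sigma^2)$. The hypotheses ensure $k\ge4\sqrt n$ and $\pi\le1$. Since $J/\pi\ge cn^{3/2}K\sigma^2/\epsilon^2$, the theorem follows. ∎

### A.4 Proof of Theorem 5.4

Let $m=n-1$. Let $U$ be the indicator matrix of the first row and $V$ that of the diagonal, with entry $(1,1)$ omitted from both. Feed the method the constant response

$$\bar G=\frac{2\epsilon}m(U+V).$$

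Its nuclear norm is at least its trace, which is $2\epsilon$. By uniformity, the resulting iterates $X_1,\dots,X_T$ are constant on the support of $U+V$.

Define $p(X)=\langle U,X\rangle/\sqrt m$ and $e(X)=\langle V-U,X\rangle/m$. These are respectively $1$- and $2$-Lipschitz in the spectral norm, and $e(X_t)=0$. Choose $h$ with

$$h'(u)=\max_{t\le T}\Big(\frac{4\epsilon}{\sqrt m}-\frac L2|u-p(X_t)|\Big)_+,$$

and set

$$f(X)=h(p(X))+2\epsilon\,e(X)+\frac L{16}e(X)^2.$$

The parts depending on $p$ and on $e$ each have smoothness constant at most $L/2$, so $(S_{\rm op})$ holds. Also $\nabla f(X_t)=\bar G$ for every $t$, so these are the method's actual iterates on $f$.

Each tent in $h'$ has area $32\epsilon^2/(mL)$. Hence, for $T\le mK/64$,

$$f(0)-\inf f\le\frac{32T\epsilon^2}{mL}+\frac{16\epsilon^2}L\le\Delta.\qquad∎$$

### A.5 Proof of Proposition 4.3

Let $Z$ be the error of a minibatch average. By concavity of $A\mapsto\operatorname{tr}A^{1/2}$,

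$$\mathbb E\|Z\|_*=\mathbb E\operatorname{tr}(ZZ^\top)^{1/2}\le\sigma/\sqrt m.$$

Smoothness gives the one-step bound

$$f(X^+)\le f(X)-\eta\|\nabla f(X)\|_*+2\eta\|Z\|_*+L\eta^2/2.$$

Sum over $\lceil4K\rceil$ steps. The average expected gradient norm is at most $\epsilon/4+2\sigma/\sqrt m+\epsilon/2\le\epsilon$. ∎

### A.6 Proof of Theorem 4.4

Define

$$\mathcal M^2=\frac1T\sum_t\mathbb E\|M_t\|_F^2,\qquad \mathcal N^2=\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|_*^2.$$

Both are finite, since the gradient is Lipschitz and the variance is bounded. Averaging over $u_t$ gives

$$\mathbb E[f(Y_t)-f(Y_{t-1})]=-\eta\,\mathbb E\langle G_t,M_{t-1}\rangle.$$

Hence $\sum_t\mathbb E\langle G_t,M_{t-1}\rangle\le\Delta/\eta$. Expand $\|M_t\|_F^2$, sum over $t$, and use $1-(1-\beta)^2\ge\beta$. This yields

$$\mathcal M^2\le\frac{2\Delta}{\eta T}+\beta(\sigma^2+\mathcal N^2).\tag{11}$$

Let $\bar M_0=0$ and $\bar M_t=(1-\beta)\bar M_{t-1}+\beta\nabla f(X_t)$. Orthogonality of the noise terms gives $\mathbb E\|M_t-\bar M_t\|_F^2\le\beta\sigma^2$. The tracking error $Z_t=\nabla f(X_t)-\bar M_t$ satisfies $\|Z_1\|_*\le\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$. For $t\ge2$,

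$$\|Z_t\|_*\le(1-\beta)\|Z_{t-1}\|_*+L\eta\big(\|M_{t-1}\|_F+\|M_{t-2}\|_F\big).$$

Unrolling this recursion and applying Minkowski's inequality gives

$$\mathcal N\le\sqrt n\big(\mathcal M+\sqrt\beta\,\sigma\big)+\sqrt{\frac{2L\Delta}{\beta T}}+\frac{2L\eta}\beta\mathcal M.$$

Substitute $\eta=\beta\sqrt n/L$ and (11):

$$\mathcal N\le4\sqrt{\frac{2\sqrt nL\Delta}{\beta T}}+4\sqrt{n\beta}\,\sigma+3\sqrt{n\beta}\,\mathcal N\le\frac\epsilon4+\frac\epsilon4+\frac3{16}\mathcal N.$$

Thus $\mathcal N\le\epsilon$, which implies (1). ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 6.1

For any $v\in\mathbb R^J$, the matrix $\sum_jv_jU_j$ has rank at most one and Frobenius norm at most $\|v\|_2$. Its nuclear norm is therefore at most $\|v\|_2$, and duality gives the first inequality in (2). The $V_j$ have disjoint supports and Frobenius norms at most one. The second inequality follows from $\|Y\|_F\le\sqrt n\|Y\|_{\rm op}$.

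The quantity $\|V_j\|_F^2$ is the fraction of columns of type $-1$ in block $j$. By Chebyshev's inequality, it is below $1/4$ with probability at most $4/w$.

The diagonal entries of $V_jV_j^\top$ are at most $1/n$. Its off-diagonal part has expected squared Frobenius norm at most $n^2w/D^2=1/w$. Thus $\|V_j\|_{\rm op}^2\le2/n$ except with probability $n^2/w$. A union bound over $j$ and duality give (3). ∎

### B.2 Proof of Lemma 6.2

Condition on $\omega$. A *transcript* lists all messages, all coefficient triples, and one entry position for each pair $(t,j)$. In the transcript of the actual run, this position is that of a largest absolute entry of $X_t^j$. There are at most $2^{BT}(QD)^{TJ}$ transcripts.

For each fixed transcript, define a *replay*. It runs Algorithm 1 with responses (4), using the listed messages and coefficients. It replaces $\|X_t^j\|_{\max}$ by the absolute value of the listed entry, omitting the term if that value is zero. A replay is defined for every realization of $(S,\kappa,b)$, whether or not that realization would produce the transcript. The actual run equals the replay of its own transcript. So it suffices to prove (5) and (6) for all replays simultaneously.

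Fix a replay. Call a column *exceptional* if it contains a listed position. Each block has at most $T$ exceptional columns. By Cauchy–Schwarz, their contribution to either inner product is at most

$$\sqrt{T/w}\,\|X_t^j\|_F\le\tfrac\delta2\|X_t^j\|_F.$$

Condition on all types, signs and Gaussian variables in the exceptional columns. By induction on time, this determines the trajectories of all listed entries. Every other entry $X_t[i,l]$ in block $j$ is then a fixed function of its *view*

$$y_{il}=\big(a_{s,j}S[i,l]+\nu_{s,j}b_{s,j}[l]\big)_{s<t}.$$

Fix $t$, $j$ and a row $i$. Let $l$ range over the nonexceptional columns of block $j$, and write $x_l=X_t[i,l]$ and $S_l=S[i,l]$. The triples $(\kappa_l,S_l,y_{il})$ are independent across $l$. Within each triple, $\kappa_l$ is independent of $(S_l,y_{il})$. Conditioning on the latter variables and applying Hoeffding's inequality gives

$$\Big|\sum_l\kappa_lS_lx_l\Big|\le\frac\delta4\sqrt w\,\|x\|_2\tag{12}$$

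except with probability $2e^{-\delta^2w/32}$.

Now suppose $E=E_{t,j}$ is finite. The posterior mean $m_l=\mathbb E[S_l\mid y_{il}]$ has the law of $\tanh(ES_l+\sqrt E\,Z)$, with $Z$ an independent standard Gaussian. Therefore

$$\mathbb E m_l^2\le\min\{1,E^2+E\}\le2E.$$

By Hoeffding's inequality, $\sum_lm_l^2\le w(2E+\delta^2/16)$ except with probability $e^{-\delta^4w/128}$. Given the views, the $x_l$ are fixed and the $S_l-m_l$ are independent and centered. Hence $|\sum_l(S_l-m_l)x_l|\le(\delta/4)\sqrt w\|x\|_2$ except with probability $2e^{-\delta^2w/32}$. Together these bounds give

$$\Big|\sum_lS_lx_l\Big|\le\Big(\sqrt{2E}+\frac\delta2\Big)\sqrt w\,\|x\|_2.\tag{13}$$

Sum (12) and (13) over the rows and divide by $\sqrt D$. The row norms sum to at most $\sqrt n\|X_t^j\|_F$. Adding the exceptional columns proves (5) and (6). No independence between rows is needed.

The total failure probability is at most

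$$2^{BT}(QD)^{TJ}\cdot5nTJ\,e^{-\delta^4w/128}\le0.01.\qquad∎$$

### B.3 Proof of Lemma 6.3

Let $Z=\nabla f(X)-\mathbb E\tilde G$, and let $\zeta$ be an independent Bernoulli variable of mean $1/(100T)$. The response $\tilde G+100T\zeta Z$ is unbiased. Its covariance is that of $\tilde G$ plus a positive semidefinite matrix $A'$ with

$$\operatorname{tr}A'\le100T\gamma^2=1/n.$$

Thus $\operatorname{tr}A'^{1/2}\le1$. For any positive semidefinite $A$,

$$\operatorname{tr}(A+A')^{1/2}=\big\|[\,A^{1/2}\ \ A'^{1/2}\,]\big\|_*\le\operatorname{tr}A^{1/2}+\operatorname{tr}A'^{1/2}.$$

Both claims follow. ∎

### B.4 Proof of Lemma A.1

Index the coordinates as $y_{i,l}$, for $1\le i,l\le k$, in lexicographic order. Write $s_i=y_{i,k}$, and use the conventions $y_{i,0}=1$ and $s_0=k$. Define

$$A_i=\sum_{l=1}^k\psi(y_{i,l-1},y_{i,l}),\qquad \Lambda(s)=\int_0^s\Gamma(|u|)\Big[1-\Gamma\Big(\frac{|u|}{2k}\Big)\Big]du,$$

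$$g_i=\Gamma\Big(\frac{|s_{i-1}|}k\Big)\Big[1-\Gamma\Big(\sum_{m=i}^k\Gamma\Big(\frac{2|s_m|}k\Big)\Big)\Big],$$

$$H=-C_0\sum_{i=1}^k\Lambda(s_i)-\sum_{i=1}^kg_iA_i.$$

The function $\Lambda$ is nondecreasing, satisfies $|\Lambda|\le2k$, and has its first three derivatives bounded by $C$. Its slope is $1$ when $1\le|s|\le k$ and $0$ when $|s|\le1/2$.

The gate $g_i$ and all its derivatives vanish unless

$$|s_{i-1}|>k/2\qquad\text{and}\qquad|s_m|<k/2\ \text{ for all }m\ge i.$$

At most one index satisfies these conditions. At each point we therefore need to bound only one product $g_iA_i$.

**Part 1.** The gate depends on at most $k$ variables, and its partial derivatives of order $r\le3$ are $O(k^{-r})$. The function $A_i$ is a sum of $k$ bounded nearest-neighbor terms with bounded derivatives. Hence

$$
\begin{aligned}
|g_i|&\le C, & \|\nabla g_i\|_2&\le Ck^{-1/2}, & \|\nabla^2g_i\|_{\rm op}&\le Ck^{-1},\\
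|A_i|&\le Ck, & \|\nabla A_i\|_2&\le Ck^{1/2}, & \|\nabla^2A_i\|_{\rm op}&\le C.
\end{aligned}
$$

For $\|v\|_\infty\le1$, the same bounds hold for $\langle v,\nabla g_i\rangle$ and $\langle v,\nabla A_i\rangle$, respectively. The product rule now gives both Hessian bounds, and $|H|\le Ck^2$ is immediate.

Each partial derivative of $g_iA_i$ is bounded by an absolute constant $C_3$. Fix $C_0=C_3+1$. Only the coordinates $s_m$ and those of the active segment can have a nonzero derivative. There are at most $2k$ of them, which proves the two gradient bounds.

**Part 2.** Suppose $y_{i,l}$ and its predecessor in the ordering both have absolute value at most $1/2$. The derivatives of all gates and all $\Lambda$ terms in $y_{i,l}$ vanish. If $l\ge2$, the derivative of $A_i$ vanishes by (P3). If $l=1$, the predecessor is $s_{i-1}$, so $g_i=0$. In either case $\partial H/\partial y_{i,l}=0$.

**Part 3.** If $1\le|s_m|\le k$ for some $m\ge1$, then $\partial H/\partial s_m\le-C_0+C_3=-1$.

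Otherwise, let $i\in\{1,\dots,k\}$ be the largest index with $|s_{i-1}|\ge k$. It exists because $s_0=k$. By maximality and the assumption $|s_k|<1$, we have $|s_m|<1$ for all $m\ge i$. Since $k\ge4$, the gate $g_i$ equals one near $y$.

Let $l$ be the first index with $|y_{i,l}|<1$. It exists because $|s_i|<1$. By (P2), $\partial A_i/\partial y_{i,l}\ge1$. Since $\Lambda'\ge0$, we conclude that $\partial H/\partial y_{i,l}\le-1$. ∎
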